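\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\parskip\smallskipamount
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\qed\par\smallskip}
\newcommand{\by}[1]{\ \stackrel{\mathrm{#1}}{\longrightarrow}\ }
\newcommand{\twin}{\mathrm{TWIN}}
\newcommand{\lead}{\mathrm{LEAD}}
\newcommand{\pick}{\mathrm{PICK}}
\newcommand{\kbkf}{\mathrm{KBKF}}
\newcommand{\lex}{\mathrm{lex}}

\begin{document}

\title{Symmetry Breakers versus the Symmetry Rule in Q-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare lex-leader symmetry breakers with the symmetry rule in the QBF
calculus Q-Res and find that neither simulates the other. In the usual
encoding with auxiliary variables, a breaker for a group of order two can
reduce the length of refutations from $2^{\Omega(n)}$ to $O(n^2)$, although
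the rule can at most halve it. If instead every breaker clause is in the
original variables and follows from the constraint of a single symmetry, then
the rule simulates breakers for a nontrivial group $G$ with an overhead whose
exponent is $O(\log|G|)$. In the worst case, this exponent is optimal up to a
constant factor.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A quantified Boolean formula (QBF) $P.\phi$ consists of a prefix
$P=Q_1x_1\cdots Q_nx_n$ and a propositional matrix~$\phi$. A refutation can
profit from symmetries of such a formula in two ways. We can add a
\emph{symmetry breaker} to the matrix~\cite{CGLR,AJS,KS2}, or we can add a
\emph{symmetry rule} to the calculus~\cite{Kri,Urq}. Kauers and
Seidl~\cite{KS} applied both methods to two families that are hard for the
calculus Q-Res~\cite{KKF}, and each time they obtained refutations of linear
length. We ask whether this agreement reflects a general law. Can the rule
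always do the work of a breaker, and if not, how far behind can it fall?

As the orbits of a group $G$ have at most $|G|$ elements, one may expect to
save at most a factor of~$|G|$. This is true for the rule, but it is far from
true for breakers. Using three new families (Section~\ref{sec:fam}), we show
the following in Sections~\ref{sec:br} to~\ref{sec:sim}.
\begin{itemize}
\item There are QBFs of size $O(n^2)$ with a symmetry group of order two which
have refutations of length $O(n^2)$ once the breaker is added in its usual
encoding with auxiliary variables, but need length $2^{\Omega(n)}$ with the
rule. This cannot happen for propositional formulas.
\item Suppose that a refutation of length $s$ of a formula in $n$ variables
uses only breaker clauses without auxiliary variables, each implied by the
constraint of one element of~$G$. Then the rule yields a refutation of length
at most $(3ns)^{2\log_2|G|+2}$. For some formulas, length
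$(ns)^{\Omega(\log|G|)}$ is necessary.
\item The rule can also be exponentially better than lex-leader breakers,
whatever symmetries and whatever order within the quantifier blocks they use.
\end{itemize}
Section~\ref{sec:con} collects the resulting separations.

Earlier work compares the symmetry rule with its own variants, both for
QBF~\cite{BB,SSS} and for SAT~\cite{Gae}, or compares proofs with and without
symmetry breaking~\cite{BBK}. Two results are closer to our question. For
constraint satisfaction, Walsh~\cite{Wal} showed that dynamic search methods
for value symmetry can take exponential time on problems which static
constraints solve without search. Our lower bounds, in contrast, apply to all
dag-like proofs. Ko{\l}odziejczyk and Thapen~\cite{KT} showed that extended
resolution simulates the breaking of a single symmetry of a propositional
formula. Our simulation starts from a much weaker calculus, but it introduces
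no variables, allows any prefix, and covers several symmetries at once.

We use the following conventions. Matrices are sets of non-tautological
clauses. The words \emph{left} and \emph{right} refer to the prefix, and a
\emph{block} is a maximal run of equally quantified variables. Q-Res has three
rules.
\begin{enumerate}
\item[A] Derive a clause of $\phi$.
\item[R] Derive $C\lor C'$ from $C\lor x$ and $C'\lor\bar x$, if $x$ is
existential and $C\lor C'$ is not a tautology.
\item[U] Derive $C$ from $C\lor l$, if $l$ is universal and no existential
literal of $C$ is right of~$l$.
\end{enumerate}
A refutation is a derivation of the empty clause, and its \emph{length} is the
number of its lines. We write $C_1,\dots,C_m\by R C$ if $C$ is obtained by
resolving $C_1$ successively with $C_2,\dots,C_m$.

Weakening, i.e., adding literals to a clause, may be used freely. It is
eliminated without increasing the length by replacing each line with a suitable
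subclause, and this remains true with the symmetry rule. A Q-Res refutation is
\emph{normal} if U only ever removes the rightmost literal of a clause. A
refutation of length $s$ in $n$ variables can be turned into a normal one of
length at most~$ns$: before removing $l$, remove the literals to its right,
restore them afterwards by weakening, and finally eliminate the weakenings.

A \emph{symmetry} of $P.\phi$ is a permutation $\sigma$ of the literals which
commutes with negation, keeps every literal in its block, and maps $\phi$ to
itself. It \emph{moves} the variable $x$ if $\sigma(x)\ne x$. In cycle
notation, $(x\ y)$ is understood to exchange $\bar x$ and $\bar y$ as well.

\section{Formula Families}\label{sec:fam}

Our first family takes its clauses $C_1,\dots,C_{2n+1}$ from the formulas
$\kbkf_n$ of~\cite{KKF}, in the notation of~\cite{KS}.

\begin{defn}
For $n\ge2$ and $N=n^2$, the formula $\twin_n$ has the prefix
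\[
\exists X_1\forall a_1\dots\exists X_n\forall a_n\,
\exists z_1\dots z_n\,t_0t_0'\dots t_Nt_N',
\]
where $X_j$ lists $x_j,y_j$ and then the pairs $p_l,q_l$ for
$l=(j-1)n+1,\dots,jn$. Its clauses are:
\begin{itemize}
\item $C_1=(\bar x_1\lor\bar y_1)$;
\item $C_{2j}=(x_j\lor\bar a_j\lor\bar x_{j+1}\lor\bar y_{j+1})$ and
$C_{2j+1}=(y_j\lor a_j\lor\bar x_{j+1}\lor\bar y_{j+1})$ for $1\le j<n$;
\item $C_{2n}=(x_n\lor\bar a_n\lor\bar z_1\lor\dots\lor\bar z_n)$ and
$C_{2n+1}=(y_n\lor a_n\lor\bar z_1\lor\dots\lor\bar z_n)$;
\item for $j=1,\dots,n$:

$D_j=(x_j\lor z_j)$,\quad
$E_j=(t_0\lor\bar a_j\lor\bar x_j\lor p_{jn})$,\quad
$F_j=(t_0\lor\bar p_{jn}\lor z_j)$;
\item the unit clause $(\bar t_N)$, and for $l=1,\dots,N$:

$T^1_l=(\bar t_{l-1}\lor p_l\lor\bar q_l)$,\quad
$T^2_l=(\bar t_{l-1}\lor p_l\lor t_l)$,\quad
$T^3_l=(\bar t_{l-1}\lor\bar p_l\lor\bar q_l\lor t_l)$;
\item the images of all these clauses under
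$\sigma=\prod_{l=1}^N(p_l\ q_l)\prod_{l=0}^N(t_l\ t_l')$.
\end{itemize}
\end{defn}

Here $t_0$ can only be true if the word $p=p_1\dots p_N$ is lexicographically
greater than $q=q_1\dots q_N$, and $t_0'$ only if it is smaller. In effect,
the clauses $E_j$, $F_j$ and their images constrain the smaller of the two
words.

For the other two families, put $Z_1=z_1$ and $Z_i=\bar z_{i-1}\lor z_i$ for
$i>1$. The clauses listed with $Z_i$ form \emph{row}~$i$.

\begin{defn}
For $r,k\ge1$, the formula $\lead_{r,k}$ has the prefix
\[
\exists x_{1,1}y_{1,1}\dots x_{1,k}y_{1,k}\dots x_{r,k}y_{r,k}\,
\forall a_1\dots a_r\,\exists z_1\dots z_r,
\]
the clause $(\bar z_r)$, and for $i=1,\dots,r$ and $j=1,\dots,k$ the clauses
\begin{itemize}
\item $A_{i,j}=(Z_i\lor\bar a_i\lor\bar y_{i,1}\lor\dots\lor\bar y_{i,j-1}\lor x_{i,j})$,
\item $B_{i,j}=(Z_i\lor a_i\lor\bar x_{i,1}\lor\dots\lor\bar x_{i,j-1}\lor y_{i,j})$,
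\item $C_i=(Z_i\lor\bar x_{i,1}\lor\bar y_{i,1}\lor\dots\lor\bar x_{i,k}\lor\bar y_{i,k})$.
\end{itemize}
\end{defn}

In each row, the universal player has to tell which of two words begins with
more ones.

\begin{defn}
For $n\ge1$, the formula $\pick_n$ has the prefix
$\exists c\,x_1y_1\dots x_ny_n\forall a_1\dots a_n\exists z_1\dots z_n$,
the clauses $(\bar z_n)$ and $(c\lor\bar z_n)$, and for $i=1,\dots,n$ the clauses
\begin{itemize}
\item $(Z_i\lor c\lor x_i\lor a_i)$ and $(Z_i\lor c\lor\bar x_i\lor\bar a_i)$,
\item $(Z_i\lor\bar c\lor y_i\lor a_i)$ and $(Z_i\lor\bar c\lor\bar y_i\lor\bar a_i)$.
\end{itemize}
\end{defn}

This is a doubled version of the equality formulas of~\cite{BBH}, in which $c$
selects the word that the universal player must copy. The redundant clause
$(c\lor\bar z_n)$ keeps the two words from being exchangeable. The last two
families share the following property.
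\begin{enumerate}
\item[(Z)] If an assignment to the first two blocks satisfies all clauses of
some row~$i$, then it extends to a model of the matrix, by setting $z_h=1$
exactly for $h<i$.
\end{enumerate}
All three families are false, as the refutations below will show. For the lower
bounds we need to know all their symmetries.

\begin{prop}\label{groups}
The symmetry group of $\twin_n$ is $\{\mathrm{id},\sigma\}$. That of
$\lead_{r,k}$ has order $2^r$ and is generated by the maps
$\sigma_i=(a_i\ \bar a_i)\prod_j(x_{i,j}\ y_{i,j})$. That of $\pick_n$ is
generated by the maps $\tau_i=(x_i\ \bar x_i)(y_i\ \bar y_i)(a_i\ \bar a_i)$.
\end{prop}
\begin{proof}
The listed maps are symmetries by inspection. Let $g$ be any symmetry.

In $\twin_n$, the map $g$ permutes the two unit clauses. After composing with
$\sigma$ if necessary, it fixes $t_N$ and~$t_N'$. If it fixes $t_l$ for some
$l\ge1$, then it fixes $T^2_l$, the only ternary clause with the literal~$t_l$.
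Hence it fixes $t_{l-1}$ and $p_l$, which lie in different blocks. The same
applies to $t_l'$, so all $t_l,t_l',p_l,q_l$ are fixed. Then $E_j$ and $F_j$
are fixed, and with them $a_j,x_j,z_j$. Finally $y_j$ is fixed, because
$C_{2j+1}$ is the only clause with the literal~$a_j$.

In the other two families, the only unit clause shows that the last $z_i$ is
fixed. The clauses with the literal $z_i$ are those of row~$i$, and for $i>1$
their only other innermost literal is~$\bar z_{i-1}$. So $g$ fixes all $z_i$
and preserves every row. After composing with some of the listed maps, it fixes
all~$a_i$. In $\lead_{r,k}$, the clauses $A_{i,j}$ and $B_{i,j}$ are determined
by their universal literal and their size, so $x_{i,j}$ and $y_{i,j}$ are fixed
by induction on~$j$. In $\pick_n$, the only binary clause shows that $c$ is
fixed, and then $x_i$ and $y_i$ are fixed too.
\end{proof}

\section{Symmetry Breakers}\label{sec:br}

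The \emph{lex-leader constraint} of a symmetry $\sigma$ of
$Q_1x_1\cdots Q_nx_n.\phi$ is
\[
\psi_\sigma=\bigwedge_{i:\,Q_i=\exists}
\Bigl(\bigwedge_{j<i}(x_j\leftrightarrow\sigma(x_j))\rightarrow
(x_i\rightarrow\sigma(x_i))\Bigr).
\]
An assignment $\alpha$ falsifies $\psi_\sigma$ if and only if
$\alpha\ne\alpha\circ\sigma$ and the leftmost variable on which the two differ
is existential and true under~$\alpha$. For any set $S$ of symmetries, adding
all $\psi_\sigma$ with $\sigma\in S$ to the matrix preserves the truth
value~\cite{AJS,KS2}. These are the breakers used in~\cite{KS}, and the only
ones we consider.

Before Q-Res can use the constraints, they must be written as clauses. By a
\emph{breaker for~$S$} we mean a set $\chi$ of clauses, possibly with new
innermost existential variables, such that every model of
$\bigwedge_{\sigma\in S}\psi_\sigma$ extends to a model of~$\chi$. Two kinds
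matter here.

A breaker is \emph{plain} if it has no new variables and each of its clauses is
implied by some $\psi_\sigma$ with $\sigma\in S$. Both breakers in~\cite{KS}
are plain. We put no bound on the number of clauses.

If $\psi_\sigma$ implies $p_1\dots p_N\le_\lex q_1\dots q_N$, where the $p_l$
are variables moved by $\sigma$ and $q_l=\sigma(p_l)$, then the usual encoding
of this inequality~\cite{DBBD} is the \emph{chain breaker}. It has new
variables $e_0,\dots,e_N$, the clause $(e_0)$, and for $l=1,\dots,N$ the clauses
\[
L^1_l=(\bar e_{l-1}\lor\bar p_l\lor q_l),\quad
L^2_l=(\bar e_{l-1}\lor\bar p_l\lor e_l),\quad
L^3_l=(\bar e_{l-1}\lor q_l\lor e_l).
\]
A model of the inequality is extended by making $e_l$ true exactly if the two
words agree up to position~$l$.

\begin{prop}\label{twin-up}
Together with the chain breaker for $p\le_\lex q$, the formula $\twin_n$ has a
Q-Res refutation of length $O(n^2)$.
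\end{prop}

With $U_l=(\bar e_l\lor\bar t_l)$, the refutation consists of these steps.
\begin{itemize}
\item Weaken $(\bar t_N)$ to $U_N$.
\item For $l=N,\dots,1$:

$T^1_l,\ L^2_l,\ L^3_l\by R V_l:=(U_{l-1}\lor e_l)$,\\
$T^3_l,\ L^1_l,\ T^2_l\by R W_l:=(U_{l-1}\lor t_l)$,\\
$U_l,\ V_l,\ W_l\by R U_{l-1}$.
\item $U_0,\ e_0\by R\bar t_0$.
\item For $j=1,\dots,n$:

$E_j,\ \bar t_0\by R(\bar a_j\lor\bar x_j\lor p_{jn})\by U(\bar x_j\lor p_{jn})$,\\
$(\bar x_j\lor p_{jn}),\ D_j,\ F_j,\ \bar t_0\by R z_j$.
\item $C_{2n},z_1,\dots,z_n\by R(x_n\lor\bar a_n)\by U x_n$. Likewise,
$C_{2n+1}$ gives $y_n$.
\item For $j=n-1,\dots,1$:

$C_{2j},x_{j+1},y_{j+1}\by R(x_j\lor\bar a_j)\by U x_j$. Likewise, $C_{2j+1}$
gives $y_j$.
\item $C_1,x_1,y_1\by R$ empty clause.
\end{itemize}

For $\lead_{r,k}$, a plain breaker suffices. The clause
\[
L_{i,j}=(\bar x_{i,1}\lor\dots\lor\bar x_{i,j}\lor y_{i,j})
\]
follows from $\psi_{\sigma_i}$, for if it is false, then the first pair
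$(x_{i,h},y_{i,h})$ with different entries is $(1,0)$. For $k=1$, the
symmetries $\sigma_i$ and the clauses $L_{i,1}$ are exactly those used for
$\kbkf_r$ in~\cite{KS}.

\begin{prop}\label{lead-up}
Together with the clauses $L_{i,j}$, the formula $\lead_{r,k}$ has a Q-Res
refutation of length $O(rk)$.
\end{prop}

This time there are two stages.
\begin{itemize}
\item For $i=1,\dots,r$, with the pivots $y_{i,k},x_{i,k},\dots,y_{i,1},x_{i,1}$:

$C_i,\ L_{i,k},\ A_{i,k},\ \dots,\ L_{i,1},\ A_{i,1}\by R U_i:=(Z_i\lor\bar a_i)$.
\item $U_1,\dots,U_r,\bar z_r\by R(\bar a_1\lor\dots\lor\bar a_r)$, and $r$
applications of U give the empty clause.
\end{itemize}

\section{The Symmetry Rule}\label{sec:rule}

The calculus Q-Res+S of~\cite{KS} has one more rule than Q-Res.
\begin{enumerate}
\item[S] Derive $\sigma(C)$ from $C$, if $\sigma$ is a symmetry of the input formula.
\end{enumerate}
If a refutation of length $s$ uses only symmetries from a group~$G$, then
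replacing every line by its $G$-orbit gives a Q-Res refutation of length at
most $|G|s$. For $\twin_n$, the rule thus saves at most a factor of two.

\begin{prop}\label{twin-low}
Every Q-Res+S refutation of $\twin_n$ has length $2^{\Omega(n)}$.
\end{prop}
\begin{proof}
It suffices to show that every normal Q-Res refutation has at least
$2^{\lfloor n/2\rfloor-1}$ lines. We count bottlenecks in the manner of
Haken~\cite{Hak}. Call $X_j\cup\{a_j\}$ \emph{level}~$j$, and call an
assignment to the levels $1,\dots,n$ an \emph{outer} assignment.

Consider an outer assignment with $p\ne q$, and let $w$ be the
lexicographically smaller of the two words. We claim that the assignment
extends to a model of the matrix if
\begin{enumerate}
\item[(i)] it satisfies $C_1,\dots,C_{2n-1}$,
\item[(ii)] it satisfies $\bar a_j\lor\bar x_j\lor w_{jn}$ for all $j$, and
\item[(iii)] $x_n=y_n=1$, or there is a $j$ with $x_j=1$ and $w_{jn}=0$.
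\end{enumerate}
By symmetry we may assume $w=p$. Let $d$ be the first position where $p$ and
$q$ differ. Set all $t_l=0$, set $t_l'=1$ exactly for $l<d$, and give $z_j$ the
value of $\bar x_j\lor p_{jn}$. This satisfies all clauses.

Next, choose an outer assignment $\rho$ at random. The values of the $x_j$ and
of the $p_l$ with $n\nmid l$ are independent and uniform, and the others are
given by
\[
a_j=y_j=\bar x_j,\qquad p_{jn}=x_j,\qquad q_l=p_l.
\]
Every variable is uniformly distributed, and the levels are independent. For
$2\le k\le n$, we define two types of outer assignments. Both agree with $\rho$
left of $a_{k-1}$ and differ from $\rho$ on~$a_{k-1}$.
\begin{itemize}
\item Type $\mathrm I_k$ has $x_k=y_k=q_{kn}=1$ and $p_{kn}=a_k=0$, and agrees
with $\rho$ on all other existential variables.
\item Type $\mathrm{II}_k$ has $x_j=y_j=q_{jn}=1$ for all $j\ge k$, and $q<_\lex p$.
\end{itemize}
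Both types satisfy~(i). Indeed, $x_1\ne y_1$, and for every $j<n$ we have
$x_{j+1}\ne y_{j+1}$, or $x_j=y_j=1$, or $j=k-1$ and $a_j=x_j=\bar y_j$. For
type $\mathrm I_k$ we have $w=p$, so (ii) follows from $a_k=0$ and $p_{jn}=x_j$
for $j\ne k$, and (iii) holds with $j=k$. For type $\mathrm{II}_k$ we have
$w=q$, $q_{jn}=x_j$ for all~$j$, and $x_n=y_n=1$. Hence all assignments of these
types extend to models. Let $M$ be the set of all such models.

Consider the first line $E$ of the refutation which is falsified by some
$\gamma\in M$, and let the outer part of $\gamma$ have type $\mathrm I_k$
or~$\mathrm{II}_k$. As $E$ cannot be an axiom or a resolvent, it comes from a
line $D$ by removing its rightmost literal, say of the variable~$a_j$. Flipping
$a_j$ in the outer part of $\gamma$ gives an assignment $\beta$ which
falsifies~$D$. By the choice of~$E$, no assignment of any of our types
falsifies~$D$. There are four cases.
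\begin{enumerate}
\item $j>k$, or $j=k$ and the type is $\mathrm{II}_k$. Then $\beta$ has the
same type, which is impossible.
\item $j<k-1$. Then $\beta$ agrees up to $a_j$ with an assignment of type
$\mathrm I_{j+1}$, which is also impossible.
\item $j=k-1$. Then $\rho$ falsifies~$D$. For each $h=2,\dots,n$, some
assignment of type $\mathrm I_h$ agrees with $\rho$ outside the levels $h-1$
and~$h$, so $D$ has a literal from one of these two levels. Thus $D$ has
literals from at least $\lfloor n/2\rfloor$ levels, all false under~$\rho$.
\item $j=k$ and the type is $\mathrm I_k$. Let $(k-1)n<l<kn$. If we change
$\beta$ by setting $p_l=1$, $q_l=0$, and $x_h=y_h=q_{hn}=1$ for all $h>k$, we
obtain type $\mathrm{II}_k$. So $p_l$ or $q_l$ occurs in~$D$. Thus $D$ has
literals from all these $n-1$ pairs, and they are false under~$\rho$.
\end{enumerate}
For every $\rho$, some line $D$ is as in case 3 or~4. For a fixed line, this
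has probability at most
$2^{-\lfloor n/2\rfloor}+2^{-(n-1)}\le2^{1-\lfloor n/2\rfloor}$, and the bound
follows.
\end{proof}

For the other two families, we adapt the idea of reading winning moves from a
refutation and counting them~\cite{GGB,BBH}. Consider a formula
$\exists X\forall A\exists Z.\phi$ and an assignment $\alpha$ to~$X$. An
assignment $\beta$ to $A$ is a \emph{winning reply} if $\alpha\cup\beta$ does
not extend to a model of~$\phi$. A clause is \emph{open} if it has no
$Z$-literal and $\alpha$ falsifies all its $X$-literals.

\begin{prop}\label{reply}
Suppose that a Q-Res+S refutation of $\exists X\forall A\exists Z.\phi$ uses
only symmetries from a group~$G$. For every $\alpha$, it has a line $C$ whose
$G$-orbit contains an open clause, and such that for every open clause $D$ in
this orbit, each $\beta$ falsifying the $A$-literals of $D$ is a winning reply.
\end{prop}
\begin{proof}
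Let $C$ be the first line whose orbit contains an open clause. It exists
because the empty clause is open. Suppose that $D$ and $\beta$ are as stated
and that $\gamma\supseteq\alpha\cup\beta$ is a model of~$\phi$. We show by
induction that $\gamma$ satisfies the orbits of all lines up to and
including~$C$. This is clear for A, R and~S. The premise of an application of U
has no $Z$-literal and precedes~$C$. So each of its images has an $X$-literal
which is true under~$\alpha$, and this literal survives the reduction. It
follows that $\gamma$ satisfies~$D$, a contradiction.
\end{proof}

\begin{prop}\label{lead-low}
Every Q-Res+S refutation of $\lead_{r,k}$ has length at least $(1+k/2)^r$.
\end{prop}
\begin{proof}
We choose $\alpha$ at random, independently for each row~$i$. Let $J_i$ be $0$
with probability $2/(k+2)$, and each of $1,\dots,k$ with probability $1/(k+2)$.
The pair $(x_{i,j},y_{i,j})$ is set to $(1,1)$ for $j<J_i$, to $(0,1)$ for
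$j=J_i$, and independently and uniformly to $(0,0)$ or $(1,1)$ for $j>J_i$. If
$J_i\ge1$, then $\alpha$ and $a_i=0$ satisfy row~$i$, so by~(Z) every winning
reply has $a_i=1$.

Let $C$ be the line from Proposition~\ref{reply}, and let $D$ be an open clause
in its orbit. By Proposition~\ref{groups}, symmetries preserve the pairs and
the signs of their literals. We draw two conclusions for each~$i$.

First, if $J_i\ge1$, then $C$ has a literal from pair~$J_i$. Otherwise
$\sigma_i(D)$ would be open too, because all other pairs of the row have equal
entries. Then $D$ and $\sigma_i(D)$ would give winning replies with different
values of~$a_i$. Second, if $C$ has a literal from a pair $j>J_i$, then the
sign of this literal determines the value of that pair.

Now fix a line $C$ with literals from exactly $m$ pairs of row~$i$. The
probability that this row meets both conditions is at most
\[
\frac1{k+2}\Bigl(2\cdot2^{-m}+\sum_{h=0}^{m-1}2^{-h}\Bigr)=\frac2{k+2}.
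\]
So a fixed line serves $\alpha$ with probability at most $(2/(k+2))^r$, while
every $\alpha$ is served by some line.
\end{proof}

For the third family, the two methods change roles.

\begin{prop}\label{pick}
$\pick_n$ has a Q-Res+S refutation of length $O(n)$. If the variables are
reordered in any way within their blocks, and any breaker in the sense of
Section~\ref{sec:br} is added, then every Q-Res refutation has length at
least~$2^{n/2}$.
\end{prop}
\begin{proof}
Put $V_j=(c\lor x_1\lor\dots\lor x_j)$. The short refutation is:
\begin{itemize}
\item Resolve all $(Z_i\lor c\lor x_i\lor a_i)$ and $(\bar z_n)$, and remove
the $a_i$ by~U. This gives~$V_n$.
\item For $j=n,\dots,1$:\quad $V_j\by S\tau_j(V_j)$ and
$V_j,\ \tau_j(V_j)\by R V_{j-1}$.
\item Now $V_0=c$. Derive $\bar c$ in the same way and resolve.
\end{itemize}
For the lower bound, let $K$ contain the leftmost of $x_i,y_i$ for each~$i$.
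The leftmost variable moved by a nontrivial symmetry belongs to $K$ and is
mapped to its negation. So all lex-leader constraints hold when the variables
of $K$ are~$0$. At least $n/2$ of the $x_i$ or at least $n/2$ of the $y_i$ lie
outside~$K$. We treat the first case; the second is the same with $c=1$.

Consider the assignments $\alpha$ which are arbitrary on the $x_i\notin K$ and
zero elsewhere. If $a_i\ne x_i$, then row $i$ is satisfied, and by~(Z) we
obtain a model of the matrix and the breaker. So no reply other than $a=x$ is
winning. Proposition~\ref{reply}, applied to the extended formula and the
trivial group, therefore gives different lines for different~$\alpha$.
\end{proof}

\section{From Breakers to the Rule}\label{sec:sim}

The gap exhibited by $\lead_{r,k}$ is essentially the largest one that a plain
breaker can produce.

\begin{prop}\label{sim}
Let $P.\phi$ be a QBF in $n$ variables, let $\chi$ be a plain breaker for a set
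$S$ of symmetries, and let $G$ be the group generated by~$S$. Put
$r=\min(|S|,\lfloor\log_2|G|\rfloor)$. If $P.(\phi\land\chi)$ has a Q-Res
refutation of length~$s$, then $P.\phi$ has a Q-Res+S refutation of length at
most $(3ns)^{2r+2}$.
\end{prop}

We follow the given refutation backwards. On reaching a breaker clause, we
apply its symmetry and start again from a lexicographically smaller assignment.
This descent is the familiar reason why breakers are sound
(cf.~\cite{CGLR,KT}). The difficulty is to keep track of it with few clauses.
We show that it suffices to remember $r$ breaker clauses, in order to measure
progress, and $r$ lines from which to start again.

\begin{proof}
Write $P=Q_1x_1\cdots Q_nx_n$. Discard unused clauses, so that $|\chi|\le s$,
and let $\pi$ be a normal refutation of length at most~$ns$. We use $r$ only
through the following consequence of Lagrange's theorem.
\begin{enumerate}
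\item[$(*)$] A sequence in $S$ in which no element lies in the group generated
by its predecessors has at most $r$ elements.
\end{enumerate}

\emph{Step 1: Breaker clauses.}
For $L\in\chi$, fix $\sigma_L\in S$ such that $\psi_{\sigma_L}$ implies~$L$.
For a total assignment $\alpha$ falsifying~$L$, let $d_L(\alpha)$ be the least
$i$ with $\alpha(x_i)\ne\alpha(\sigma_L(x_i))$. This $i$ exists, $x_i$ is
existential, and $\alpha(x_i)=1$. Choose an $\alpha_L$ falsifying $L$ for which
$d_L$ is maximal.
\begin{enumerate}
\item[(a)] If $\alpha$ falsifies $L$, then it agrees with $\alpha_L$ on all
$x_j$ with $j<d_L(\alpha)$ that are moved by~$\sigma_L$.
\end{enumerate}
Suppose that $j$ is the least counterexample, and call the two assignments
$\alpha_0,\alpha_1$, where $\alpha_\varepsilon(x_j)=\varepsilon$. Then also
$\alpha_\varepsilon(\sigma_L(x_j))=\varepsilon$. So $\sigma_L(x_j)$ is a
literal of another moved variable $x_k$ on which the assignments differ. We
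have $k>j$ by minimality, and $x_k$ does not occur in~$L$. Flip $x_k$
in~$\alpha_0$. The result still falsifies~$L$, and the values of $x_h$ and
$\sigma_L(x_h)$ for $h<j$ are unchanged. But now $x_j=0$ and $\sigma_L(x_j)=1$,
so $\psi_{\sigma_L}$ is true. This contradiction proves~(a).

\emph{Step 2: Records.}
We define certain partial assignments, called \emph{records}. The only record
of depth $0$ is empty. Let $b$ be a record of depth $j-1$. A clause $L\in\chi$
\emph{asks for} $x_j$ if $\sigma_L$ moves $x_j$ and $b$ contains the
restriction of $\alpha_L$ to the variables left of $x_j$ that are moved
by~$\sigma_L$. If some clause asks for~$x_j$, then both extensions of $b$ to
$x_j$ are records of depth~$j$. Otherwise $b$ itself is a record of depth~$j$.
We say that $\alpha$ \emph{follows $b$ up to $x_j$} if it agrees with $b$ on
those of $x_1,\dots,x_j$ which $b$ assigns.
\begin{enumerate}
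\item[(b)] Let $b$ have depth $n$. If $\alpha$ falsifies $L$ and follows $b$ up
to $x_{d_L(\alpha)}$, then $b$ assigns every $x_j$ with $j\le d_L(\alpha)$ that
is moved by~$\sigma_L$.
\item[(c)] At most $(3ns)^r$ partial assignments are records.
\end{enumerate}
For (b), use induction on~$j$. The moved variables left of $x_j$ are assigned
by $b$ as in~$\alpha$, hence by~(a) as in~$\alpha_L$. So $L$ asks for~$x_j$.

For (c), take a record $b$ and choose symmetries as follows. As long as $b$
assigns a variable which is fixed by all symmetries chosen so far, let $x_j$ be
the rightmost such variable, let $L$ be a clause that asked for it, and
choose~$\sigma_L$. By~$(*)$, there are at most $r$ rounds. The triple
$(L,j,b(x_j))$ describes a part of~$b$, namely its values on all variables up
to $x_j$ that are moved by~$\sigma_L$. Every variable assigned by $b$ belongs
to the part of the first chosen symmetry that moves it. So $b$ is the union of
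these parts, and there are at most $(2ns+1)^r$ such unions.

\emph{Step 3: Critical blocks.}
Let $B_1,\dots,B_m$ be the existential blocks, from left to right. Given a
record $b$ of depth~$n$, call $B_k$ \emph{critical} if there are $L\in\chi$ and
$\alpha$ falsifying $L$ such that $x_{d_L(\alpha)}\in B_k$ and $\alpha$ follows
$b$ up to the end of~$B_k$. This depends only on the part of $b$ up to the end
of~$B_k$.
\begin{enumerate}
\item[(d)] At most $r$ blocks are critical for $b$.
\end{enumerate}
Let $B_k$ and $B_{k'}$ be critical, with $k<k'$ and witnesses $(L,\alpha)$ and
$(L',\alpha')$. Let $\beta$ be the restriction of $\alpha$ to all variables up
to the end of~$B_k$. By~(b), the variables in this range that are moved by
$\sigma_{L'}$ are assigned by~$b$, so $\beta$ and $\alpha'$ agree on them. As
$x_{d_{L'}(\alpha')}$ lies beyond this range, we get
$\beta\circ\sigma_{L'}=\beta$. On the other hand, $\beta\circ\sigma_L\ne\beta$.
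Hence $\sigma_L$ is not in the group generated by the witnessing symmetries of
all later critical blocks. Reading the blocks from right to left, (d) follows
from~$(*)$.

\emph{Step 4: A game.}
As in~\cite{Pud}, we describe the new refutation by a strategy for a prover.
Her \emph{memory} is a partial assignment~$\mu$, initially empty. She may
\begin{itemize}
\item query an existential variable, whose value is chosen by an adversary
unless $\mu$ already assigns it;
\item forget some values;
\item assign a universal variable, if $\mu$ only assigns variables to its left;
\item replace $\mu$ by $\mu\circ\sigma$ for some $\sigma\in S$.
\end{itemize}
She wins when $\mu$ falsifies a clause of~$\phi$. Associate with $\mu$ the
clause of all literals that it falsifies. Read backwards, the four moves are
then R, weakening, U and~S. So the tree of plays of a strategy which always
wins within a bounded number of moves is a refutation. After deleting repeated
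lines and eliminating weakening, its length is at most the number of
\emph{different} memories that occur. Note that the strategy may depend on the
whole history.

Write $\neg C$ for the smallest partial assignment falsifying~$C$, and order
the lines of $\pi$ by their position. Our prover plays in rounds. At the start
of a round she has a record $b$ of depth $n$ and lines
$D_1\ge\dots\ge D_m\ge C$ of~$\pi$, where $D_k$ only contains variables left
of~$B_k$. Her memory is
\begin{equation}\label{mem}
b\ \cup\ \neg C\ \cup\bigcup_{B_k\text{ critical}}\neg D_k .
\end{equation}
To reach such a position she uses a \emph{scan after~$j$}. It starts with a
record $b$ of depth~$j$, a current line~$C$, and a memory which assigns nothing
right of~$x_j$. She sets $D_k:=C$ for all blocks $B_k$ which reach
beyond~$x_j$. Then she extends $b$ to depth~$n$ from left to right, querying
each existential variable that is asked for and assigning $0$ to each universal
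variable that is asked for.

She begins with the empty clause as $C$ and a scan after~$0$. Each round
depends on how $C$ was derived in~$\pi$.
\begin{enumerate}
\item If $C\in\phi$, she has won.
\item If $C$ is a resolvent, she queries the pivot. One premise is now
falsified and becomes the new~$C$. She forgets whatever is not required
by~\eqref{mem}.
\item Suppose that $C$ comes from $C\lor l$ by~U, where $l$ is a literal
of~$x_j$. She cuts $b$ down to depth $j-1$ and keeps only this record, $\neg C$,
and the $\neg D_k$ of critical blocks left of~$x_j$. As $\pi$ is normal, she
may now assign $x_j$ so as to falsify~$l$. She adds this value to $b$ if $x_j$
is asked for, sets $C:=C\lor l$, and scans after~$j$.
\item Suppose that $C=L\in\chi$, and put $\sigma=\sigma_L$. She goes from left
to right through the existential variables $x_i$ that are assigned by $b$ and
moved by~$\sigma$. For each of them she queries the variable of $\sigma(x_i)$,
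and she stops when $x_i$ and $\sigma(x_i)$ have different values.

Let $\mu$ be the resulting memory and $\alpha$ any total extension of it. Then
$\alpha$ falsifies $L$ and extends~$b$. By~(b), the variable $x_{d_L(\alpha)}$
is on her list, so she does stop, and she stops at $i=d_L(\alpha)$. Thus
$\mu(x_i)=1$, $\mu(\sigma(x_i))=0$, and the block $B_k$ of $x_i$ is critical.

Moreover, $\mu\circ\sigma$ coincides with $\mu$ left of~$x_i$. To see this, let
$x_h$ with $h<i$ be moved by~$\sigma$. It is assigned, by~(b). If it is
existential, then $\sigma(x_h)$ has been queried. If it is universal, then
$\sigma(x_h)$ is a literal of a moved variable left of~$B_k$, which is assigned
by~(b). In both cases the two values are equal, because $h<d_L(\alpha)$.

She now replaces $\mu$ by $\mu\circ\sigma$. Her new record, of depth~$i$,
consists of the old $b$ left of $x_i$ and the value $x_i=0$. She keeps only
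this record, $\neg D_k$, and the $\neg D_h$ of critical blocks with $h<k$. All
of these are contained in $\mu\circ\sigma$. She sets $C:=D_k$ and scans
after~$i$.
\end{enumerate}
In cases 3 and~4, blocks entirely left of the changed variable keep their
status as critical or not, and the line $D_h$ of every other block is the
new~$C$. So every round restores the required position,
including~\eqref{mem}.

\emph{Step 5: Termination and length.}
Write the part of $b$ in $B_k$ as a word $b_k$ over $0<1<*$, with $*$ for
unassigned variables. The tuple
\[
(D_1,b_1,D_2,b_2,\dots,D_m,b_m,C)
\]
decreases lexicographically in every round. In case~2, its last entry
decreases. In case~3, the entries of blocks left of $x_j$ stay the same, and
the next entry becomes a line earlier than the old~$C$. In case~4, the entries
up to $D_k$ stay the same and $b_k$ decreases. So the prover wins within a
bounded number of moves.

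By~(d), every memory at the start of a round, during a scan, or in case~3 is
described by a record, the current line, and at most $r$ further lines.
By~(c), at most $(3ns)^r(ns)^{r+1}$ descriptions are needed. For each of them,
case~2 or case~4 produces at most $3n$ further memories: in case~4 only one
answer to each query lets the search continue, which gives at most $2n$
memories before and $n$ after the application of~$\sigma$. The total is at most
$(3n+1)(3ns)^r(ns)^{r+1}\le(3ns)^{2r+2}$.
\end{proof}

In particular, the rule simulates plain breakers for any fixed number of
symmetries with polynomial overhead, however large the group they generate. By
Propositions~\ref{twin-up} and~\ref{twin-low}, this fails for chain breakers
already for one involution. The failure depends on universal quantifiers.

\begin{prop}\label{sat}
Let $P.\phi$ be purely existential, let $\sigma$ be a symmetry of order two,
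and let $\chi$ be a chain breaker for $\sigma$ with $N$ positions. If
$\phi\land\chi$ has a resolution refutation of length~$s$, then $\phi$ has one
of length at most $2(N+1)(s+1)$.
\end{prop}
\begin{proof}
Using S, we derive $(\bar p_l\lor q_l)$ from $\phi$ for $l=1,\dots,N$ in turn.
Restrict the given refutation by $p_l=0$, $q_l=1$, $e_h=1$ for $h<l$, and
$e_h=0$ for $h\ge l$. Each clause of $\chi$ is satisfied or becomes the
restriction of an already derived clause $(\bar p_h\lor q_h)$. Restoring the
literals $p_l$ and $\bar q_l$, we derive $(p_l\lor\bar q_l)$ in at most $s$
lines, up to weakening, and S turns it into $(\bar p_l\lor q_l)$. In the end we
restrict the given refutation by $e_0=\dots=e_N=1$ and obtain the empty clause.
Eliminating S costs a factor of two.
\end{proof}

\section{Consequences}\label{sec:con}

The agreement of the two methods in~\cite{KS} does not extend to all formulas.
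The family $\lead_{n,1}$ is easy with the very breaker that is used there for
$\kbkf_n$, but it needs length $(3/2)^n$ with the rule. The family $\twin_n$ is
easy with a chain breaker and hard with the rule, and $\pick_n$ is easy with
the rule and hard with either kind of breaker.

For $k\ge r$, both the number $n$ of variables of $\lead_{r,k}$ and the length
$s$ of the refutation in Proposition~\ref{lead-up} are $O(k^2)$. The bound of
Proposition~\ref{lead-low} is then $(ns)^{\Omega(r)}$, where $r=\log_2|G|$.
Furthermore, Proposition~\ref{sim} with $r\le1$ turns a refutation of $\twin_n$
of length $s$ with a plain breaker into a Q-Res+S refutation of length
$O(n^8s^4)$, to which Proposition~\ref{twin-low} applies. We can summarize as
follows.

\begin{prop}
\begin{enumerate}
\item Q-Res+S is incomparable with Q-Res with plain breakers, and also with
Q-Res with chain breakers.
\item The exponent in Proposition~\ref{sim} is optimal up to a constant factor,
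for every $r\ge1$.
\item $\twin_n$ has Q-Res refutations of length $O(n^2)$ with a chain breaker,
but needs length $2^{\Omega(n)}$ with every plain breaker.
\end{enumerate}
\end{prop}

The proofs of the lower bounds in Propositions~\ref{twin-low}, \ref{lead-low}
and~\ref{pick} use nothing about R except its propositional soundness. They
therefore remain valid if any clause implied by earlier lines may be derived in
one step, and so they do not stem from propositional hardness (cf.~\cite{BHP}).
Proposition~\ref{sim} also holds for purely existential formulas, but we have
not determined the best exponent in that case.

\end{document}
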